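# Identifying Structural Shocks in Factor-augmented Vector Autoregressions from Sparse Idiosyncratic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the structural shocks of a factor-augmented vector autoregressive (FAVAR) model can be point identified from second moments, with no external instrument and no restriction on the impact matrix. Identification arises when structural equations react to individual observed series, idiosyncratic component included, and each series enters at most one equation. The series, the equations and the loadings may all be unknown. We derive the exact identified set under a condition on the dynamics that cannot be weakened and that holds for almost every VAR of order two or more. A shock is identified as soon as one series enters its equation. With sparse loadings, the relative effects of policy are identified even without a VAR or invertibility. For policy feedback of strength $\rho$ involving $m$ unknown series out of $N$, we give confidence sets that are valid for every $\rho\ge0$. Our estimator attains the optimal rate $1/(\rho\sqrt T)$ once $T\rho^2$ exceeds a multiple of $m\log N$, and this threshold has the right order.

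## 1 Introduction

In this paper, we determine when a FAVAR model identifies its own structural shocks. The model of Bernanke et al. (2005) has two indeterminacies. The latent factors are known only up to a change of basis, and the shocks only up to a rotation. Only the second affects the response of an observed series to monetary policy.

Daniele and Schnaitmann (2019) aim to identify factors and shocks jointly and in a data-driven way. They penalize the loadings, obtain sector factors and interpret the estimated zeros as timing restrictions. Sparse loadings can indeed select a basis (Freyaldenhoven, 2020; Beyeler and Kaufmann, 2021; Poignard and Terada, 2023). However, their policy shock is the VAR innovation of the policy rate, which amounts to ordering that rate first. Some such assumption is unavoidable in their model. If the factor innovations are independent of the idiosyncratic components, all rotations of the shocks give the same second moments, however sparse the loadings are. The literature therefore imposes timing or sign restrictions, uses external instruments (Stock and Watson, 2016; Shi, 2026), or exploits heteroskedasticity or non-Gaussianity (Rigobon, 2003; Lanne et al., 2017).

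The obstacle is the independence assumption. It says that the central bank reacts to a latent price factor but never to the published price index. If the bank reacts to the index, the idiosyncratic component of the index is an instrument for policy. Yet this instrument is latent, and it is correlated with the factors exactly when it is relevant. Residuals from the estimated factor model cannot replace it, as they are orthogonal to the current factors by construction. Lagged series cannot replace it either when the reaction is contemporaneous and the noise is unpredictable.

We show that these instruments can nevertheless be recovered, and we obtain three results.

1. **The identified set.** The factor dynamics separate the common from the idiosyncratic component, even under unrestricted feedback into all equations. If each series enters at most one equation, the only remaining indeterminacy is a rotation among the shocks whose equations receive no feedback (Theorems 2.1 and 2.2).
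2. **Identification from sparse loadings.** If each series loads on one factor and the bank monitors series from enough sectors, the factors and the relative policy responses are jointly identified. The factor dynamics may be arbitrary, and the shock may be non-fundamental (Theorem 2.3).
3. **A threshold for estimation.** If $T\rho^2$ exceeds a multiple of $m\log N$, the policy impact is estimated at the same rate as if the instrument were observed. Below a smaller multiple, and for $m\le N^{1/2-\delta}$, no estimator is consistent (Theorems 3.1 and 3.2).

The idea that a policymaker's reaction to noise is exogenous variation is not ours. Chodorow-Reich et al. (2019) and, for monetary policy, Bachmann et al. (2022) use it with errors that are observed through data revisions. The granular instruments of Gabaix and Koijen (2024) are also built from idiosyncratic shocks; see Hahn et al. (2026) and Ramachandran (2026) for inference. There the weights are known sizes and the equation that the shocks enter is specified in advance. Qian (2023) shows that unknown loadings can destroy identification in a related setting. Dynamics have long been used to separate a signal from noise that is orthogonal to it (Anderson and Deistler, 1984). To our knowledge, identification with an unobserved, non-orthogonal noise of unknown location is new.

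Section 2 presents the model, the identification results and the estimator. Section 3 contains the large sample theory, Section 4 an illustration and Section 5 the conclusions. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\pi_{\min}$ for the smallest eigenvalue and $\iota_k$ for the $k$-th unit vector. For unit vectors $b,\tilde b$, let $P_b=I-bb'$ and $\sin(b,\tilde b)=\|P_b\tilde b\|$.

## 2 Econometric modeling framework

### 2.1 The FAVAR model with idiosyncratic feedback

Let $h_t=(f_t',g_t')'$ collect $r_1$ latent and $r_2$ observed factors, with $r=r_1+r_2\ge2$. We observe $g_t$ and

$$x_{it}=\lambda_i'h_t+e_{it},\qquad i=1,2,\dots,\tag{2.1}$$

where

$$h_t=\sum_{j=1}^p\Phi_jh_{t-j}+A(\varepsilon_t+z_t),\qquad z_t=\sum_i\sum_{j\ge0}\theta_{ij}e_{i,t-j},\quad\theta_{ij}\in\mathbb R^r.\tag{2.2}$$

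Premultiplying (2.2) by $A^{-1}$ gives the $r$ structural equations. Series $i$ *enters* equation $k$ if the $k$-th entry of some $\theta_{ij}$ is non-zero. This is what results when the observed $x_{i,t-j}$ appears in equation $k$ and we substitute (2.1). The usual FAVAR has $z_t=0$.

Let $\Lambda=[\Lambda^f\ \Lambda^g]$ stack the first $N$ loadings, and let $\sum_j\Psi_jL^j=(I-\sum_j\Phi_jL^j)^{-1}$. The structural impulse responses of series $i$ are $\lambda_i'\Psi_jA$.

**Assumption 2.1.** All processes have mean zero and are jointly covariance stationary.

(i) The covariance matrix of $(e_{1t},\dots,e_{Nt})'$ has spectral norm bounded in $N$. No non-trivial finite linear combination of the $e_{it}$ vanishes.

(ii) $\pi_{\min}(\Lambda^{f\prime}\Lambda^f)\to\infty$ as $N\to\infty$.

(iii) $\varepsilon_t$ is white noise with identity covariance and is uncorrelated with $e$ at all leads and lags. The matrix $A$ is invertible, the VAR is stable, and finitely many $\theta_{ij}$ are non-zero.

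Condition (ii) allows for arbitrarily slow divergence and hence for weak factors. We call a specification that satisfies the assumption a *structure*. Two structures, possibly with different lag orders, are *equivalent* if they give the observables the same second moments. By Lemma A.1, their factors then differ only by a change of basis that leaves $g_t$ fixed. This does not affect the impulse responses of the observables, so in Section 2.2 we use a common basis.

### 2.2 Identification through the factor dynamics

The idiosyncratic components are *self-driven* if the best linear forecast of each $e_{it}$ from the past of all components depends only on its own past. This covers arbitrary invertible ARMA dynamics with contemporaneously correlated innovations. We use two conditions on the VAR.

**(NA)** *No autonomous factor:* $\Phi_1',\dots,\Phi_p'$ have no common real eigenvector.

**(CT)** *Complete transmission:* for all non-zero $d,a\in\mathbb R^r$, there is a $j\ge0$ with $d'\Psi_ja\ne0$.

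**Theorem 2.1 (Identified set).** *Consider two equivalent structures, and mark the second by tildes. Suppose that one of the following holds.*

*(a) The idiosyncratic components are self-driven in both, and the first satisfies (NA).*

*(b) In each, fewer than $r/2$ equations are entered by a series, and the first satisfies (CT).*

*Then $\lambda_i$, $e_{it}$, $\Phi_j$, $AA'$ and $A\theta_{ij}$ are the same in both structures.*

*Suppose also that, in both, each series enters at most one equation. Let $\mathcal K$ be the set of equations entered in the first. Then, up to the order and signs of the shocks,*

$$\tilde A=AQ,\qquad Q'Q=I,\qquad Q\iota_k=\iota_k\ \text{ for all }k\in\mathcal K.$$

*Conversely, every such $Q$ yields an equivalent structure with the same $\theta_{ij}$.*

Hence shock $k$ and its impulse responses are identified if and only if $k\in\mathcal K$ or $|\mathcal K|\ge r-1$. One monitored series suffices for the policy shock. With feedback in $r-1$ equations, the whole structural VAR is identified. The usual FAVAR has $\mathcal K=\emptyset$, so that every rotation is admissible.

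Case (a) places no limit on the number of equations with feedback. Case (b) places none on the dynamics of $e$. With $r\ge3$, it covers feedback through the policy rule alone, which also labels the shock. Otherwise shocks must be labeled by their effects, as in other statistical schemes.

The one-equation restriction is substantive, but it is refutable. It requires the identified vectors $A\theta_{ij}$ to be pairwise parallel or orthogonal in the metric $(AA')^{-1}$.

**Theorem 2.2 (The conditions on the dynamics).**

*(a) (CT) implies (NA). For $p\ge2$, (CT) holds for Lebesgue almost all $(\Phi_1,\dots,\Phi_p)$, even with $j$ restricted to $j\le2r-1$.*

*(b) If a stable VAR violates (NA), there are two equivalent structures with this VAR, with self-driven idiosyncratic components and with one series entering one equation, in which the impact vectors of that equation's shock are not proportional.*

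Thus (NA) is necessary and sufficient for case (a) to hold for all structures with a given VAR. The exceptional set in Theorem 2.2(a) does not depend on the loadings, the feedback or the idiosyncratic process.

### 2.3 Identification through sparse loadings

Sparse loadings can take the place of the VAR. Let $r_2=1$, keep Assumption 2.1(i) and (ii), and replace (2.2) by

$$h_t=h_t^0+B(L)s_t.\tag{2.3}$$

Here $s_t$ is a scalar policy disturbance that is correlated with only finitely many $e_i$. The process $h^0$ is uncorrelated with $e$ at all leads and lags. The impulse response $B(L)$ is non-zero, one-sided and absolutely summable. We assume that joint spectral densities exist and that the density $S_h(\omega)$ of $h$ is non-singular almost everywhere. No invertibility is imposed.

Series $i$ is *monitored* if the cross-spectrum $a_i(\omega)$ of $s$ and $e_i$ is non-zero almost everywhere. Put $q(\omega)=S_h(\omega)^{-1}B(e^{-\mathrm i\omega})$. In model (2.2) with policy feedback only, the non-zero entries of $q$ correspond to the factors that appear in the policy rule.

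**Theorem 2.3 (Joint identification of factors and policy effects).** *Consider two equivalent structures of the form (2.1), (2.3) in which each series loads on at most one factor. Suppose that in the first either*

*(a) five monitored series load on five different factors, or*

*(b) three monitored series load on three different factors, and $q(\omega)$ has at least five non-zero entries almost everywhere.*

*Then the factors agree up to order and scale. After matching them, $B_k(L)\tilde B_l(L)=B_l(L)\tilde B_k(L)$ for all $k,l$. Neither number of series can be lowered.*

The identified ratio $B_k(L)/B_r(L)$ maps a policy-induced path of the policy rate into the path of factor $k$. In this sense sparse loadings do identify factors and policy effects jointly, provided that there is feedback.

### 2.4 Estimation and impulse responses

We return to (2.2) with $N$ series, $r_2=1$ and $r\ge3$. Only the last equation, the policy rule, receives feedback. The target is the unit vector $b$ along the last column of $A$.

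Following Pesaran (2006) and Fan and Liao (2022), we proxy the factors by given cross-sectional averages, $\hat h_t=((W'x_t)',g_t)'$. Fix a horizon $H$ and let $J=2H+1$. In a subsample with $n$ usable dates, let $\hat\eta_t$ be the least squares residual of $\hat h_t$ on its $p$ lags. For a scalar series $y$, define

$$Y_t=(y_{t-H},\dots,y_{t+H})',\qquad\hat M(y)=\frac1n\sum_tY_t\hat\eta_t',\qquad\hat R(d)=\hat M(d'\hat h).$$

*Step 1 (first third of the sample).* Let $\hat\Pi$ project $\mathbb R^{J\times r}$ onto the orthogonal complement of $\{\hat R(d):d\in\mathbb R^r\}$. For each $i$, compute $\hat\Pi\hat M(x_i)$ and set to zero its entries of modulus at most $\tau$. Each of the $Jr$ positions gives a vector in $\mathbb R^N$. Let $w$ be the longest of these vectors, scaled to unit length, or $w=\iota_1$ if all vanish. Put $y_t=w'x_t$.

*Step 2 (last third of the sample).* Obtain $\hat b$ by minimizing $\|\hat M(y-\lambda'\hat h)P_{\tilde b}\|_F$ over unit vectors $\tilde b$ and $\lambda\in\mathbb R^r$.

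*Step 3.* Let $\hat\Omega$ be the sample second moment matrix of $\hat\eta_t$. Let $\hat V(\lambda)$ be that of the stacked series $y-\lambda'\hat h$ after regression on the $p$ lags of $\hat h$. With $G$ an orthonormal basis of $\tilde b^\perp$, and generalized inverses where needed, define

$$AR(\tilde b,\lambda)=n\big\|\hat V(\lambda)^{-1/2}\hat M(y-\lambda'\hat h)\,G\,(G'\hat\Omega G)^{-1/2}\big\|_F^2 .$$

The confidence set $\mathcal C$ contains all $\tilde b$ such that, for some $\lambda$, $AR(\tilde b,\lambda)$ is at most the $1-\gamma$ quantile of $\chi^2_{J(r-1)}$. This is the test of Anderson and Rubin (1949) with a split-sample instrument (Angrist and Krueger, 1995).

*Step 4.* Let $\hat\lambda_i$ minimize $\|\hat M(x_i-\lambda'\hat h)P_{\hat b}\|_F$. Report $\hat\lambda_i'\hat\Psi_j\hat b$, with $\hat\Psi_j$ from the least squares VAR.

The population least squares VAR has coefficients $\Phi_j^\circ$ with $P_b\Phi_j^\circ=P_b\Phi_j$. Its responses $\Psi_j^\circ b$ therefore solve (2.2) with policy disturbances only, and so are causal effects of a policy intervention. They equal $\Psi_jb$ when $z_t$ is uncorrelated with past factors.

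## 3 Asymptotic properties

We keep $r,p,H$ and a constant $c>1$ fixed.

**Assumption 3.1.**

(i) $(\varepsilon,e)$ is Gaussian. The singular values of $A$ and the eigenvalues of the spectral density of $(h_t',e_t')'$ lie in $[1/c,c]$.

(ii) $\sum_{j=0}^H(d'\Psi_ja)^2\ge c^{-2}\|d\|^2\|a\|^2$ for all $d,a$.

(iii) $\|\lambda_i\|\le c$ and $\sum_j|\mathbb E[e_{is}e_{jt}]|\le c$ for all $i,s,t$. All but at most $m\ge1$ of the $e_i$ are uncorrelated with $h$ at all leads and lags.

(iv) $W'\Lambda=[I_{r_1}\ 0]$, $\max_{i,k}|W_{ik}|\le cN^{-\beta}$ and $\|W\|_F^2\le cN^{-\beta}$ for some $\beta\in(0,1]$.

(v) The absolute regularity coefficient of $(h_t,e_t)$ at lag $n$ is at most $cN^ce^{-n/c}$.

Condition (ii) quantifies (CT). The first part of (iv) defines the latent factors as the common components of the averages. The rest holds for averages over sectors with at least $N^\beta$ series.

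Let $\eta_t$ be the residual from the population projection of $h_t$ on its $p$ lags. For $v\perp b$ we have $v'\eta_t=v'A\varepsilon_t$. Hence $\mathbb E[e_{i,t+j}\eta_t']=\alpha_{ij}b'$ for scalars $\alpha_{ij}$. We measure the strength of the feedback by

$$\rho^2=\sum_{i=1}^N\|\alpha_i\|^2,\qquad\alpha_i=(\alpha_{i,-H},\dots,\alpha_{iH})'.$$

**Theorem 3.1 (Validity and rate).** *Let $N,T\to\infty$ with $\log N=o(T)$ and $m\sqrt T=o(N^\beta)$. There are constants $K_0,K_1$, depending only on $c,r,p,H$, such that with $\tau=K_0\sqrt{\log N/T}$ the following hold uniformly under Assumption 3.1.*

*(a) $\liminf\mathbb P(b\in\mathcal C)\ge1-\gamma$, whatever the value of $\rho\ge0$.*

*(b) If $T\rho^2\ge K_1m\log N$, then*

$$\sin(b,\hat b)+\sup_{\tilde b\in\mathcal C}\sin(b,\tilde b)=O_p\Big(\frac1{\rho\sqrt T}\Big).$$

*For each $i$ and fixed $j$, $\hat\lambda_i'\hat\Psi_j\hat b$ estimates $\lambda_i'\Psi_j^\circ b$ at the same rate, up to the sign of $b$.*

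No lower bound on individual feedback coefficients is needed. For bounded $m$ and $\beta=1$, the growth condition is the familiar $\sqrt T/N\to0$.

**Theorem 3.2 (Lower bounds).** *Fix a stable VAR, loadings and weights that satisfy their bounds in Assumption 3.1, and let $c$ be large enough. Let $0<\rho\le1/2$. Let $\bar b$ be any estimator, even one that uses $h$, $e$, $\Lambda$ and the $\Phi_j$. Suprema are over processes that satisfy Assumption 3.1 and have strength $\rho$.*

*(a) If $m\le N^{1/2-\delta}$ and $T\rho^2\le(\delta/2)\,m\log N$ for a fixed $\delta>0$, then, as $N\to\infty$,*

$$\sup\mathbb P\big(\sin(b,\bar b)\ge1/\sqrt2\big)\ge1/2-o(1).$$

*(b) There is a universal $k>0$ such that, if $T\rho^2\ge1$, then*

$$\sup\mathbb P\big(\sin(b,\bar b)\ge k/(\rho\sqrt T)\big)\ge1/4.$$

*This remains true if the instrument $\sum_i\alpha_{i0}e_{it}$ is observed up to scale.*

For $m\le N^{1/2-\delta}$, the two theorems describe an abrupt transition. Below the threshold, even the sign of the policy impact on a given factor cannot be learned uniformly. Above it, ignorance of the loadings and of the monitored series costs only a constant factor.

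## 4 Illustration: A contemporaneous reaction to one series

Let the $e_i$ be independent unit-variance white noises, and let $z_t=\theta e_{1t}\iota_r$. Then $\eta_t=A(\varepsilon_t+z_t)$ is white noise with some covariance $\Omega$. No lagged series helps to predict the factors, so the FAVAR passes Granger causality tests of informational sufficiency. Nevertheless,

$$\mathbb E[\eta_tx_{1,t+1}]=\Omega\Phi_1'\lambda_1,\qquad\mathbb E[\eta_tx_{1t}]=\Omega\lambda_1+\theta A\iota_r .$$

If $\Phi_1$ is invertible, this gives

$$\theta A\iota_r=\mathbb E[\eta_tx_{1t}]-\Omega(\Omega\Phi_1')^{-1}\mathbb E[\eta_tx_{1,t+1}].$$

The delayed response of the series reveals its loading. The part of its immediate response that the loading does not explain reveals the policy impact. Ordering the policy rate first imposes that $b$ is proportional to $\Omega\iota_r$, which is now a restriction on identified quantities.

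## 5 Conclusions

Sparse loadings alone cannot identify a structural shock in a FAVAR model whose innovations are independent of the idiosyncratic components. Once structural equations react sparsely to observed series, second moments identify the shocks of those equations. Either the factor dynamics or sparse loadings then recover the latent instruments. For policy feedback, we have obtained uniformly valid confidence sets, the optimal rate and the order of the threshold for consistent estimation.

Our estimation theory is narrower than our identification theory. It assumes Gaussian data, given averaging weights and feedback in a single equation. How strong the feedback is in macroeconomic data is an empirical question that we have not examined.

## Appendix A Proofs

### A.1 Identification

Equivalent structures induce the same inner product on the closed linear span of the observables, so we work in this one Hilbert space. The first lemma is the aggregation argument of Chamberlain and Rothschild (1983). It does not need $e$ to be orthogonal to $h$.

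**Lemma A.1.** *In both models of Section 2, $h_t$ and $e_{it}$ lie in the closed span of the date-$t$ observables. The factors of equivalent structures are related by a fixed invertible matrix that leaves $g_t$ unchanged.*

**Proof.** Let $w_N=\Lambda^f(\Lambda^{f\prime}\Lambda^f)^{-1}\iota_k$. Then $\|w_N\|\to0$ and

$$w_N'(x_t-\Lambda^gg_t)=f_{kt}+w_N'e_t\to f_{kt}$$

in mean square. This proves the first claim.

In the second structure, the left side equals $c_N'\tilde h_t+w_N'\tilde e_t$ for vectors $c_N$ that do not depend on $t$, and $w_N'\tilde e_t\to0$. As $\tilde h_t$ has non-singular variance, $c_N$ converges. Thus $h_t$ is a fixed linear function of $\tilde h_t$. The converse holds by symmetry. ∎

**Proof of Theorem 2.1.** Let $\mathcal I_t$, $\mathcal E_t$ and $\mathcal S_t$ be the closed spans up to date $t$ of the observables, of $e$ and of $\varepsilon$. By Lemma A.1 and (2.2), $\mathcal I_t$ is the orthogonal sum $\mathcal E_t\oplus\mathcal S_t$. The same holds in the second structure.

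Write $h_t=h_t^0+h_t^e$, where $h^0_t=\sum_j\Psi_jA\varepsilon_{t-j}$ and $h_t^e\in\mathcal E_t$. Fix $i$ and put $d=\lambda_i-\tilde\lambda_i$, so that $\tilde e_{it}=e_{it}+d'h_t$. We first show that $d=0$.

*Case (a).* Since $\tilde\varepsilon$ is orthogonal to $\tilde e$ and $\tilde e$ is self-driven, the projection of $\tilde e_{i,t+1}$ on $\mathcal I_t$ lies in the closed span of $\{\tilde e_{is}:s\le t\}$. Project this statement on $\mathcal S_\infty$. The image of $\tilde e_{is}$ is $d'h_s^0$, and the image of the forecast is $\sum_jd'\Phi_jh^0_{t+1-j}$. Hence the latter is a limit of finite sums $\sum_{j\ge1}a_jd'h^0_{t+1-j}$.

The spectral density of $h^0$ is bounded away from zero. So there is $\kappa>0$ such that, with $\Phi_j=0$ for $j>p$,

$$\mathbb E\Big[\Big(\sum_j(\Phi_j'd-a_jd)'h^0_{t+1-j}\Big)^2\Big]\ge\kappa\sum_j\|\Phi_j'd-a_jd\|^2 .$$

The left side can be made arbitrarily small. Thus every $\Phi_j'd$ is a multiple of $d$, and (NA) gives $d=0$.

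*Case (b).* The vectors $A\theta_{ij}$ and $\tilde A\tilde\theta_{ij}$ together span fewer than $r$ dimensions. Choose $v\ne0$ orthogonal to all of them. Then $v'A\varepsilon_t$ and $v'\tilde A\tilde\varepsilon_t$ both equal the error in forecasting $v'h_t$ from $\mathcal I_{t-1}$. This variable is therefore orthogonal to both $e$ and $\tilde e$ at all dates, and hence to $d'h$. It follows that

$$0=\mathbb E[d'h_{t+j}\,\varepsilon_t'A'v]=d'\Psi_jAA'v\qquad\text{for all }j\ge0.$$

As $AA'v\ne0$, (CT) gives $d=0$.

In both cases $\tilde\Lambda=\Lambda$ and $\tilde e=e$. Consequently $h^0$, the residual from projecting $h$ on $\mathcal E_\infty$, is the same in both structures. It is a stable VAR with non-singular innovations $A\varepsilon_t$. Its coefficients $\Phi_j$ and its innovations are unique, so $\tilde A\tilde\varepsilon_t=A\varepsilon_t$. Then (2.2) gives $\tilde A\tilde z_t=Az_t$, and Assumption 2.1(i) gives $\tilde A\tilde\theta_{ij}=A\theta_{ij}$.

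Thus $\tilde A=AQ$ with $Q$ orthogonal, and $\tilde\theta_{ij}=Q'\theta_{ij}$. Under the one-equation restriction, for each $k\in\mathcal K$ some $\theta_{ij}$ is a non-zero multiple of $\iota_k$. Since $\tilde\theta_{ij}$ also has a single non-zero entry, $Q'\iota_k$ is a signed coordinate vector. Relabeling the shocks gives $Q\iota_k=\iota_k$.

Conversely, for such a $Q$, the choice $(\tilde A,\tilde\varepsilon_t,\tilde z_t)=(AQ,Q'\varepsilon_t,z_t)$ leaves $h$ unchanged, because $Qz_t=z_t$. ∎

**Proof of Theorem 2.2.** (a) If $d$ is a common eigenvector of the $\Phi_j'$, each $d'\Psi_j$ is a multiple of $d'$. Then (CT) fails for $a\perp d$.

Let $\mathcal Z$ be the set of complex $(\Phi_1,\dots,\Phi_p)$ for which some non-zero complex $d,a$ satisfy $d'\Psi_ja=0$ for $j=0,\dots,2r-1$. The $\Psi_j$ are polynomials in the $\Phi_j$. The projection of an algebraic set along a projective variety is algebraic (Shafarevich, 2013, Chapter 1, Section 5.2), so $\mathcal Z$ is algebraic. A proper algebraic set meets the real parameter space in a null set. It thus suffices to find one point outside $\mathcal Z$, and we may take $\Phi_3=\dots=\Phi_p=0$.

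Choose distinct $t_1,\dots,t_{2r}>1$. Put $\mu_k=t_k^{-r}$ and $D=\operatorname{diag}(\mu_k)$. Let $V$ be the $r\times2r$ matrix with columns $(1,t_k,\dots,t_k^{r-1})'$. Then

$$U=\begin{bmatrix}V\\VD^{-1}\end{bmatrix}$$

is an invertible Vandermonde matrix. The lower block row of $UDU^{-1}$ is $[I\ 0]$, so it is the companion matrix of a VAR(2). Therefore

$$d'\Psi_ja=\sum_{k=1}^{2r}(V'd)_k\,u_k\,\mu_k^j,\qquad u=U^{-1}\begin{bmatrix}a\\0\end{bmatrix}.$$

We have $u\neq0$ and $VD^{-1}u=0$, and any $r$ columns of $VD^{-1}$ are independent. So $u$ has at least $r+1$ non-zero entries. The same is true of $V'd$, which lists the values at $2r$ points of a non-zero polynomial of degree below $r$. Hence $(V'd)_ku_k\ne0$ for some $k$. As the $\mu_k$ are distinct, the sum cannot vanish for all $j\le2r-1$.

(b) Let $\Phi_j'd=\phi_jd$ with $d\ne0$, and put $\phi(L)=1-\sum_j\phi_jL^j$. This polynomial is stable because the VAR is. Let $(\eta_t',\nu_t)'$ be white noise with $\operatorname{Var}\eta_t=I$, $\operatorname{Var}\nu_t=1$ and $\mathbb E[\eta_t\nu_t]=u$, where $\|u\|<1$ and $u,d$ are linearly independent. Let $h$ be the VAR driven by $\eta$, so that $\phi(L)d'h_t=d'\eta_t$. Let the $e_i$, $i\ge2$, be independent white noises.

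For $s\in\{0,1\}$, set

$$\nu_t^s=\nu_t+sd'\eta_t,\qquad e^s_{1t}=\phi(L)^{-1}\nu^s_t,\qquad\lambda_1^s=\lambda_1-sd.$$

Both choices give the same $x_1$, and $e_1^s$ is self-driven. The projection of $\eta_t$ on $\nu_t^s=\phi(L)e_{1t}^s$ has direction $u+sd$. The residual is non-singular white noise orthogonal to $e^s$. Write it as $A^s\varepsilon_t^s$, choosing the square root $A^s$ with last column parallel to $u+sd$. This gives the two required structures. ∎

**Proof of Theorem 2.3.** By Assumption 2.1(ii), infinitely many series load on each latent factor. For all but finitely many $i$, both $e_i$ and $\tilde e_i$ are orthogonal to the common factor space of Lemma A.1. For these $i$, projection gives $\lambda_i'h_t=\tilde\lambda_i'\tilde h_t$. Each $f_k$ is thus a multiple of one component of $\tilde h$, and we may take $\tilde h=h$.

The cross-spectrum of $h$ and $x_i$ is $S_h\lambda_i+a_iB$. Hence, for almost every $\omega$,

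$$d_i:=\lambda_i-\tilde\lambda_i=\tilde a_i\tilde q-a_iq.\tag{A.1}$$

Also $q\ne0$ almost everywhere, since $B$ is one-sided and non-zero. Each $d_i$ has at most two non-zero entries.

Suppose that series $i$ loads on factor $k(i)$ and that $d_i\ne0$. Then entry $k(i)$ of $d_i$ is non-zero. Otherwise $\tilde\lambda_i$ would share its only non-zero entry with $\lambda_i$ and would equal it.

(a) By (A.1), the five vectors $d_i$ span at most two dimensions. Their span has a basis consisting of at most two of them, so their supports cover at most four coordinates. Hence one of them is zero. For that series, $\tilde a_i\tilde q=a_iq\ne0$.

(b) For the three series, $\tilde a_i\tilde q=a_iq+d_i$ is non-zero. Thus $\tilde q=c_i(q+d_i/a_i)$ with $c_i\ne0$. For any two of them, there is a coordinate where $q$ is non-zero and both $d_i$ vanish. So the $c_i$ coincide, and the vectors $d_i/a_i$ are equal. If their common value were non-zero, it would have three non-zero entries, which is impossible. Hence $\tilde q=c_iq$.

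In both cases $\tilde B(e^{-\mathrm i\omega})$ and $B(e^{-\mathrm i\omega})$ are proportional almost everywhere. Comparing Fourier coefficients gives the claim.

For sharpness, let $h$ be white noise with variance $S$, and let $x_{it}=(\lambda_i+a_iq)'h_t$ plus independent white noise. This is a structure with $s_t=q'h_t$ and $B=Sq/(q'Sq)$. Any other solution of (A.1) gives an equivalent structure. Take $\lambda_i=\iota_i$ for the monitored series and leave the others unchanged.

- For two monitored series, let all entries of $q$ be non-zero. Take $a_i=\tilde a_i=1$, $\tilde q=q+\iota_1+\iota_2$ and $(\tilde\lambda_1,\tilde\lambda_2)=(-\iota_2,-\iota_1)$.
- For four, take $q=\iota_1-\iota_2+\iota_3-\iota_4$, $\tilde q=\iota_1-\iota_2-\iota_3+\iota_4$ and $(\tilde\lambda_1,\dots,\tilde\lambda_4)=(\iota_2,\iota_1,\iota_4,\iota_3)$. Then (A.1) holds with all $|a_i|=|\tilde a_i|=1/2$.

In neither example is $\tilde q$ proportional to $q$. ∎

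### A.2 Estimation and inference

Below, $K$ is a constant that depends only on $c,r,p,H$ and may change between occurrences. Let $M(y)=\mathbb E[Y_t\eta_t']$ and $R(d)=M(d'h)$. Then $M(e_i)=\alpha_ib'$. By Assumption 3.1(i), $\rho\le K$ and $\|R(d)\|_F\le K\|d\|$.

**Lemma A.2.** *For all $\alpha\in\mathbb R^J$, $d\in\mathbb R^r$ and unit vectors $\tilde b$, the matrix $X=\alpha b'+R(d)$ satisfies*

$$\|d\|+\|\alpha\|\sin(b,\tilde b)\le K\|XP_{\tilde b}\|_F,\qquad\|\alpha\|\le K\|X\|_F.$$

**Proof.** As $r\ge3$, there is a unit vector $v$ orthogonal to $b$ and $\tilde b$. Then $XP_{\tilde b}v=R(d)v$. The entries of this vector at horizons $j\ge0$ are $d'\Psi_jAA'v$. Assumption 3.1(i) and (ii) give

$$c^{-3}\|d\|\le\|XP_{\tilde b}\|_F\le\|X\|_F.$$

Both claims now follow from $\alpha b'=X-R(d)$ and the triangle inequality. ∎

**Lemma A.3.** *Under the conditions of Theorem 3.1, the following hold uniformly in either subsample.*

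*(a) With probability tending to one,*

$$\|\hat R-R\|+\max_i\|\hat M(x_i-\lambda_i'\hat h)-\alpha_ib'\|_F\le K\sqrt{\log N/T}.$$

*(b) Let $w$ be a non-random unit vector with at most $m$ non-zero entries. Put $y=w'x$, $\lambda_w=\Lambda'w$ and $\alpha_w=\sum_iw_i\alpha_i$. Then*

$$\|\hat R-R\|+\|\hat M(y-\lambda_w'\hat h)-\alpha_wb'\|_F=O_p(T^{-1/2}),$$

*and $AR(b,\lambda_w)$ converges in distribution to $\chi^2_{J(r-1)}$.*

**Proof.** Let $u_t,v_t$ be jointly stationary centered Gaussian series with spectral densities at most $\sigma_u^2$ and $\sigma_v^2$. After rescaling, write $4uv=(u+v)^2-(u-v)^2$. The Toeplitz covariance matrices of $u\pm v$ have bounded spectral norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) therefore gives

$$\mathbb P\Big(\Big|\frac1n\sum_t\big(u_tv_t-\mathbb E[u_tv_t]\big)\Big|>\sigma_u\sigma_vs\Big)\le4e^{-n\min(s,s^2)/K}.\tag{A.2}$$

Let $\xi_t=\hat h_t-h_t=((W'e_t)',0)'$. Its spectral density is at most $KN^{-\beta}$. By Assumption 3.1(iii) and (iv), at all leads and lags,

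$$\|\operatorname{Cov}(e_i,\xi)\|+\|\operatorname{Cov}(\xi,\xi)\|\le KN^{-\beta},\qquad\|\operatorname{Cov}(h,\xi)\|\le K\sqrt m\,N^{-\beta}.\tag{A.3}$$

The last bound uses that $\operatorname{Cov}(h,e)$ has bounded norm and at most $m$ non-zero columns.

The matrix $\hat M(y)$ is a function of the sample moments of $y$ with $\hat h$ and of $\hat h$ with itself. By Assumption 3.1(i), this function is uniformly Lipschitz near the population moments.

(a) The series $x_i-\lambda_i'\hat h=e_i-\lambda_i'\xi$ have uniformly bounded spectral densities. By (A.3), replacing $(e_i,h)$ by $(e_i-\lambda_i'\xi,\hat h)$ changes the population moments by $o(T^{-1/2})$. Apply (A.2) with $s=K\sqrt{\log N/T}$ and a union bound over the $O(N)$ moments.

(b) We have $y-\lambda_w'\hat h=w'e-\lambda_w'\xi$, with $\|w\|_1\le\sqrt m$ and $\|\lambda_w\|\le c\sqrt m$. By (A.2) and (A.3), replacing $(w'e,h)$ by $(w'e-\lambda_w'\xi,\hat h)$ changes the sample moments in $\hat M$ by

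$$O(mN^{-\beta})+O_p\big(\sqrt{mN^{-\beta}/T}\big)=o_p(T^{-1/2}).$$

It changes $\hat V$ and $\hat\Omega$ by $o_p(1)$. We may thus argue as if $\xi=0$, and the rate follows from (A.2).

Let $G$ span $b^\perp$. Then $G'\hat\eta_t$ is the least squares residual of $u_t=G'A\varepsilon_t$ on the lags of $h$. The sample moments of $u_t$ with these lags are $O_p(n^{-1/2})$. Hence

$$\sqrt n\,\hat M(w'e)G=n^{-1/2}\sum_tZ_tu_t'+o_p(1),$$

where $Z_t$ is the population residual of the stacked $w'e$ on the lags of $h$.

Let $\mathcal F_t$ be generated by $e$ at all dates and by $\varepsilon_s$, $s\le t$. Then $Z_t$ is $\mathcal F_{t-1}$-measurable, and $u_t$ is Gaussian and independent of $\mathcal F_{t-1}$. The matrices $V=\operatorname{Var}Z_t$ and $G'AA'G$ have eigenvalues bounded away from zero and infinity. Along any sequence of processes, we may pass to a subsequence on which they converge.

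By (A.2), $n^{-1}\sum_tZ_tZ_t'$ and $\hat V$ are consistent for $V$, and $G'\hat\Omega G$ is consistent for $G'AA'G$. Fourth moments are bounded. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives a normal limit with covariance $G'AA'G\otimes V$. The $\chi^2$ limit follows. ∎

**Proof of Theorem 3.1.** *Selection.* Let $\Pi$ be the population version of $\hat\Pi$, and put $D_i=\Pi(\alpha_ib')$. Lemma A.2 shows that $\|D_i\|_F\ge\|\alpha_i\|/K$ and that the singular values of $R$ are bounded below. Since $\hat\Pi\hat R(\lambda_i)=0$, we have $\hat\Pi\hat M(x_i)=\hat\Pi\hat M(x_i-\lambda_i'\hat h)$.

By Lemma A.3(a), for large $K_0$ and with probability tending to one, all entries of all $\hat\Pi\hat M(x_i)-D_i$ are at most $\tau/2$ in modulus. On this event, only series with $\alpha_i\ne0$ survive the threshold. So $w$ has at most $m$ non-zero entries.

For each position $\ell$, the thresholded vector $\hat w^\ell$ lies within $\epsilon=\frac32\tau\sqrt m$ of $D^\ell=(D_{i\ell})_{i\le N}$. Moreover, $\max_\ell\|D^\ell\|\ge k_0\rho$ for a constant $k_0>0$. If $T\rho^2\ge K_1m\log N$ with $K_1$ large, then $\epsilon\le k_0\rho/3$. The chosen position $\ell$ then satisfies

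$$w'D^\ell\ge\|\hat w^\ell\|-\epsilon\ge k_0\rho-2\epsilon\ge k_0\rho/3.$$

As $w'D^\ell$ is an entry of $\Pi(\alpha_wb')$, we obtain $\|\alpha_w\|\ge k_0\rho/3$.

*Second subsample.* By Assumption 3.1(v), the joint law of the two subsamples is within $o(1)$ in total variation of the product of their laws. We may therefore treat $w$ as non-random. Part (a) follows from Lemma A.3(b), because $b\in\mathcal C$ whenever $AR(b,\lambda_w)$ is below the critical value.

For part (b), put $d=\lambda_w-\lambda$. By Lemma A.3(b), uniformly in $\lambda$,

$$\hat M(y-\lambda'\hat h)=\alpha_wb'+R(d)+O_p(T^{-1/2})(1+\|d\|).\tag{A.4}$$

With Lemma A.2, this shows that the objective in Step 2 is coercive in $\lambda$ with probability tending to one, so a minimizer exists. Its value is $O_p(T^{-1/2})$, by comparison with $(b,\lambda_w)$.

Next, $\|\hat\Omega\|=O_p(1)$ and $\|\hat V(\lambda)\|=O_p(1)(1+\|d\|)^2$. The columns of $\hat M(y-\lambda'\hat h)$ lie in the range of $\hat V(\lambda)$. Thus the minimizer and all pairs accepted in Step 3 satisfy

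$$\|\hat M(y-\lambda'\hat h)P_{\tilde b}\|_F\le O_p(T^{-1/2})(1+\|d\|).$$

Combining this with (A.4) and Lemma A.2 gives

$$\|d\|+\|\alpha_w\|\sin(b,\tilde b)\le O_p(T^{-1/2})(1+\|d\|).$$

Absorb the term in $\|d\|$ on the left and use $\|\alpha_w\|\ge k_0\rho/3$. This proves the rate for $\hat b$ and $\mathcal C$.

Finally, apply (A.4) with $w=\iota_i$. Since $\|\alpha_i\|\sin(b,\hat b)=O_p(T^{-1/2})$, the objective in Step 4 is $O_p(T^{-1/2})$ at $\lambda_i$. Lemma A.2 then gives $\hat\lambda_i-\lambda_i=O_p(T^{-1/2})$. By (A.2) and (A.3), $\hat\Phi_j-\Phi_j^\circ=O_p(T^{-1/2})$. The impulse responses are polynomials in these quantities and $\hat b$, and $\rho\le K$, so they inherit the rate. ∎

### A.3 Lower bounds

**Proof of Theorem 3.2.** Let $\vartheta\in\mathbb R^N$ be a unit vector with $m$ non-zero entries. Let $\mathbb P_{b,\vartheta}$ be the law under which $(\eta_t',e_t')'$ is i.i.d. Gaussian with covariance

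$$I+\Delta_{b,\vartheta},\qquad\Delta_{b,\vartheta}=\rho\begin{bmatrix}0&b\vartheta'\\\vartheta b'&0\end{bmatrix},$$

and $h$ is the given VAR driven by $\eta$.

This is model (2.2) with $A=[G\ \ \sqrt{1-\rho^2}\,b]$ and $z_t=\rho(1-\rho^2)^{-1/2}(\vartheta'e_t)\iota_r$, where $G$ is an orthonormal basis of $b^\perp$. Its strength is $\rho$. Assumption 3.1 holds for large $c$. In particular, all serial dependence passes through the state of one fixed stable Gaussian VAR, which gives (v).

The initial state has the same law for all $(b,\vartheta)$ and is independent of later draws. It therefore suffices to consider $T$ i.i.d. observations of $(\eta_t,e_t)$.

(a) We use the second moment method, as in Berthet and Rigollet (2013). Let $\vartheta=m^{-1/2}1_S$, with $S$ uniform among the subsets of size $m$. Let $\bar{\mathbb P}_b$ be the resulting mixture. Let $\mathbb P_0$ be the law with covariance $I$, which does not depend on $b$.

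A Gaussian integral shows that the likelihood ratios for $S$ and $S'$ satisfy

$$\mathbb E_0[L_SL_{S'}]=\det(I-\Delta_{b,\vartheta}\Delta_{b,\vartheta'})^{-T/2}=\Big(1-\rho^2\frac{|S\cap S'|}m\Big)^{-T}\le e^{s|S\cap S'|},$$

where $\vartheta'$ here denotes the vector built from $S'$, and $s=2T\rho^2/m\le\delta\log N$.

The moment generating function of the hypergeometric variable $|S\cap S'|$ is at most that of a binomial variable with parameters $m$ and $m/N$ (Hoeffding, 1963, Theorem 4). Hence

$$1+\chi^2(\bar{\mathbb P}_b,\mathbb P_0)\le\exp(m^2e^s/N)\le\exp(N^{-\delta})\to1.$$

Take $b_\pm=(\iota_r\pm\iota_1)/\sqrt2$. These vectors are orthogonal, so $\sin^2(b_+,\bar b)+\sin^2(b_-,\bar b)\ge1$. Under $\mathbb P_0$, one of the two events $\{\sin(b_\pm,\bar b)\ge1/\sqrt2\}$ has probability at least $1/2$. Under the corresponding mixture, and hence for some $S$, its probability is at least $1/2-o(1)$.

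(b) Fix $\vartheta$ and reveal it, so that $\vartheta'e_t$ is observed. Choose $b,\tilde b$ at an acute angle with $\sin(b,\tilde b)=2k/(\rho\sqrt T)$. Both covariance matrices have eigenvalues in $[1/2,3/2]$. The Kullback–Leibler divergence is therefore at most a universal multiple of

$$T\|\Delta_{b,\vartheta}-\Delta_{\tilde b,\vartheta}\|_F^2=2T\rho^2\|b-\tilde b\|^2\le16k^2.$$

For small $k$, Pinsker's inequality bounds the total variation distance by $1/2$. Since $\sin(b,\tilde b)=\|bb'-\tilde b\tilde b'\|$ obeys the triangle inequality, $\bar b$ is at distance at least $k/(\rho\sqrt T)$ from $b$ or from $\tilde b$. The two error probabilities thus sum to at least $1/2$, and one of them is at least $1/4$. ∎
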